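# The Optimal Base for Binary Networked Public Goods Games of Bounded Treewidth and Degree under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Binary Networked Public Goods (BNPG) game, each vertex of a graph chooses whether to contribute to a good that it shares with its neighbors. Maiti and Dey showed that the existence of a pure strategy Nash equilibrium (PSNE) can be decided in time $O^*(\Delta^{O(k)})$, where $\Delta$ is the maximum degree and $k$ is the width of a given tree decomposition. We determine how far this bound can be improved. Let $q=2\lfloor\Delta/2\rfloor+2$. For every fixed $\Delta\ge3$, we rule out time $O^*((q-\varepsilon)^k)$ under the Strong Exponential Time Hypothesis (SETH). This holds even for path decompositions, and even if all players have the same utility function and are never indifferent. We match the lower bound with a deterministic algorithm that counts the PSNEs of any BNPG game in time $O^*(q^k)$. For unbounded degree, we show that the optimal exponent of the number of players is, under SETH, the treedepth up to an additive constant.

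## 1 Introduction

Many costly actions benefit the people around the person who takes them. Getting vaccinated and maintaining a shared road are two examples. BNPG games model such decisions. The players are the vertices of a graph, and each one decides whether to contribute according to how many of her neighbors do. These games need not have a PSNE, and the problem Exists-PSNE of deciding whether they do is NP-complete [19, 20].

Maiti and Dey [13] asked which network structures make the problem tractable. Their main algorithm runs in time $O^*(\Delta^{O(k)})$. They also proved W[1]-hardness for treedepth, and NP-hardness for identical players at maximum degree 9. These results do not determine the dependence on $\Delta$. They also leave open whether identical players allow a faster algorithm.

We settle both questions under SETH. The optimal base of the exponential in $k$ is

$$q=2\lfloor\Delta/2\rfloor+2,$$

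which is $4,6,6,8,8,\dots$ for $\Delta=3,4,5,6,7,\dots$. This is about half of the $2\Delta+2$ states obtained by recording a player's action and her number of contributing neighbors. The worst case is attained by identical players following one rule: *contribute unless between $1$ and $\lfloor\Delta/2\rfloor$ of your neighbors do.*

### 1.1 Related Work

The closest work is [13], which builds on Yu et al. [20]. Yang and Wang [19] also gave a polynomial-time algorithm for bounded treewidth. Gilboa and Nisan [8], Gilboa [7], and Klimm and Stahlberg [9] studied which common best-response rules are NP-hard. One construction in [7] has maximum degree 6. Gadgets that force an action or supply a contributing neighbor come from this line of work, although our rule requires different ones.

For identical players, a PSNE is a generalized dominating set, or $(\sigma,\rho)$-set. Van Rooij's algorithm [16] therefore gives base at most $2\Delta+2$ in that case. Focke et al. [6] found optimal bases for counting $(\sigma,\rho)$-sets with no degree restriction. Their lower bounds for the decision problem require both $\sigma$ and $\rho$ to be finite, whereas in a game every count belongs to $\sigma\cup\rho$.

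For general graphical games with two actions, Lampis and Lu [11] obtain base $2^{\lfloor 2\Delta/3+1\rfloor}$ for treewidth and $2^{\lfloor\Delta/2+1\rfloor}$ for pathwidth. They show that the latter is conditionally optimal for odd $\Delta$. Their lower bound allows directed dependencies and arbitrary payoff tables.

Several of our tools are borrowed. The grid layout of our main reduction follows Lokshtanov, Marx and Saurabh [12], and the strategy of first realizing arbitrary relations follows [4, 6, 14]. Using code words of equal weight is also a familiar device in such reductions. Our algorithm rests on the principle behind Gaussian quadrature and Sylvester's decomposition of binary forms: a generic sequence of length $2r$ is a sum of $r$ geometric sequences. We handle non-generic sequences by perturbation and coefficient extraction, in the spirit of Bini [2]. Low-rank decompositions have been used before in probabilistic inference [17] and in parameterized algorithms [3, 15].

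### 1.2 Parameters

- *Maximum degree.* This bounds the number of people a player reacts to. Identical players always have a PSNE on paths and cycles [13], so $\Delta=3$ is the first interesting value.
- *Treewidth and pathwidth.* We give the algorithm for treewidth and the lower bound for pathwidth, so each applies to both. A decomposition is always supplied with the input.
- *Treedepth.* This is more restrictive than pathwidth. We use it to study the running time when degrees are unbounded.

## 2 Preliminaries

Write $[m]=\{1,\dots,m\}$. A BNPG game is played on a simple undirected graph $G=(V,E)$ with $n$ vertices, where $d(v)$ denotes the degree of $v$. Player $v$ chooses $x_v\in\{0,1\}$. Her *count* $n_v$ is the number of her neighbors who play 1. Her utility is $g_v(x_v+n_v)-c_vx_v$, where $c_v\ge0$ and $g_v$ is a nonnegative, non-decreasing function given as a table.

Let $\beta_v(j)\subseteq\{0,1\}$ be her set of best responses to count $j$. She is *stable* if $x_v\in\beta_v(n_v)$. A PSNE is a profile in which everyone is stable.

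The game is *strict* if every $\beta_v(j)$ is a singleton. It is *fully homogeneous* if all players share the same $g$ and $c$. A strict fully homogeneous game is thus described by a *rule* $\pi$, with $\beta_v(j)=\{\pi(j)\}$. Every rule arises from a game: take $c=2$, $g(0)=1$ and $g(j+1)=g(j)+1+2\pi(j)$.

Throughout, we put

$$h=\lfloor\Delta/2\rfloor,\qquad q=2h+2,\qquad \pi_h(j)=\begin{cases}0&\text{if }1\le j\le h,\\1&\text{otherwise.}\end{cases}$$

**Parameterized Complexity.** We use tree decompositions, nice tree decompositions and path decompositions as in [5]. An *elimination forest* is a rooted forest on $V$ in which every edge of $G$ joins an ancestor to a descendant. The *treedepth* is the least depth, counted in vertices, of such a forest. The notation $O^*$ hides a polynomial in the input size.

SETH asserts that for every $\delta>0$ there is an $r$ such that $r$-SAT on $\nu$ variables cannot be solved in time $O((2-\delta)^\nu)$. Our main lower bound needs only the *primal pathwidth SETH* (pw-SETH) of Lampis [10]. The primal graph of a formula joins two variables when they share a clause. The pw-SETH asserts that for no $\delta>0$ can 3-SAT be solved in time $O^*((2-\delta)^w)$, given a path decomposition of the primal graph of width $w$. It is implied by SETH, and also by the Set Cover Conjecture [10].

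For treedepth we use the following result.

**Theorem 1 (Abboud et al. [1]).** *Assuming SETH, for every $\varepsilon>0$ there is a $\delta>0$ such that Subset Sum with $m$ positive integers and target $T$ cannot be solved in time $O(T^{1-\varepsilon}2^{\delta m})$.*

## 3 Technical Contributions

Our main result is that, under the pw-SETH, the base $q$ cannot be lowered for any $\Delta\ge3$, even for the single rule $\pi_h$ [Theorem 2]. The reduction to identical players in [13] attaches extra neighbors to each player. We cannot afford this, because for even $\Delta$ the players in our separators need all their edges to carry information. Instead, we show that $\pi_h$ has two properties at once. It realizes every input-output relation using degree at most $h+2$ [Lemma 7]. It also lets players of degree $2h$ carry asymptotically $\log_2q$ bits each [Lemma 8].

The hypothesis cannot be weakened: for pathwidth, improving the base is equivalent to refuting the pw-SETH [Observation 10]. For unbounded degree and every fixed treedepth bound $\tau\ge4$, we exclude time $O(n^{\tau-2-\varepsilon})$ under SETH [Theorem 11].

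We then give the matching algorithm [Theorem 13]. It expresses the number of equilibria as a weighted sum over assignments of $q$ states to the players, with weights only on the vertices and edges of $G$. No neighbor counts are stored, so join nodes reduce to pointwise multiplication.

## 4 Results

The proofs of the two statements marked $\star$ are in the appendix.

### 4.1 Hardness Results

**Theorem 2.** *Fix $\Delta\ge3$ and $0<\varepsilon<1$. Assuming the pw-SETH, Exists-PSNE cannot be solved in time $O^*((q-\varepsilon)^k)$ on graphs of maximum degree at most $\Delta$ given with a path decomposition of width $k$. This holds even for strict fully homogeneous games with rule $\pi_h$.*

Until this theorem is proved, every vertex follows $\pi_h$. Since $\Delta\ge3$, we have $h\ge1$ and $h+2\le\Delta$. Note that a vertex of degree one is stable exactly when it plays the opposite of its neighbor.

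**Definition 3.** A *gadget* is a graph with distinct vertices $p_1,\dots,p_\ell$, called *ports*, each carrying one dangling edge. Every vertex must have degree at most $h+2$, including dangling edges.

Given an *input* $y\in\{0,1\}^\ell$, the dangling edge at $p_i$ adds $y_i$ to the count of $p_i$. The *output* of a profile is the vector $x\in\{0,1\}^\ell$ of actions of the ports. The gadget *realizes* the set of pairs $(x,y)$ for which some profile with output $x$ makes all its vertices stable under input $y$.

Inside a larger graph, the input of a gadget consists of the actions at the other ends of its dangling edges. The rest of the graph sees only the output. We may therefore reason about a gadget solely through its relation. To *attach* a one-port gadget to $v$ is to take a fresh copy and end its dangling edge at $v$. Deleting a dangling edge has the effect of fixing its input to 0.

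**Lemma 4.** *There are one-port gadgets realizing the following sets of (output, input) pairs:*

$$\mathsf K:\{(1,0)\},\qquad \mathsf Z:\{(0,0)\},\qquad \mathsf F:\{(0,1)\},\qquad \mathsf O:\{(1,0),(1,1)\}.$$

*Proof.* Let $\mathsf K$ be a star with $h+1$ leaves whose center is the port. If the center plays 0, the leaves play 1, so its count exceeds $h$ and it is unstable. If it plays 1, the leaves play 0, and it is stable exactly when $y=0$.

Let $\mathsf Z$ be a port with $h$ copies of $\mathsf K$ attached. These force the port to play 0 and give it count $h+y$. It is stable exactly when $y=0$.

Let $\mathsf F$ be a port with one copy of $\mathsf Z$ attached. The port must play 0 and has count $y$. It is stable exactly when $y=1$.

Let $\mathsf O$ be a clique on $h+2$ vertices, one of which is the port, with $\mathsf F$ attached to each of the others. Those $h+1$ vertices must play 1, and hence so must the port. Every clique vertex then has count at least $h+1$ and is stable for either input. ∎

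The next gadget broadcasts a free bit, whatever its neighbors do.

**Lemma 5.** *For every $\ell\ge1$ there is a gadget, called a* source, *that realizes $\{0^\ell,1^\ell\}\times\{0,1\}^\ell$.*

*Proof.* We may assume $\ell\ge2$, since surplus dangling edges can be deleted. Start with a cycle $a_1v_1a_2v_2\cdots a_\ell v_\ell$, with indices modulo $\ell$. Attach $h-1$ copies of $\mathsf O$ to each cycle vertex and one leaf to each $v_i$. Make the $a_i$ the ports, and call this gadget $Y_\ell$. Its cycle vertices have degree $h+2$. Below, the name of a vertex also denotes its action.

*Case $h\ge2$.* A cycle vertex has count $h-1+j$, where $j\in\{0,1,2,3\}$ comes from its three other edges. Its best response is 1 exactly when $j\ge2$. The leaf at $v_i$ plays $1-v_i$, so $v_i$ is stable exactly when $a_i=v_i=a_{i+1}$. Thus the whole cycle plays the same action. For either action, each port agrees with its two cycle neighbors and is stable under every input. So $Y_\ell$ is a source.

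*Case $h=1$.* Now a vertex's best response is 0 exactly when its count is 1. Taking the leaf into account, $v_i=1$ is stable exactly when $a_i=a_{i+1}$, and $v_i=0$ is stable exactly when $a_i=a_{i+1}=0$. So all ports agree. If they play 1, then all $v_i$ play 1, and every input is allowed. If they play 0, the only remaining conditions are

$$v_{i-1}+v_i+y_i=1\quad\text{for all }i.\tag{1}$$

Let $\mathsf W$ be $Y_2$ with the dangling edge at $a_2$ deleted. By (1), it realizes $\{(0,0),(1,0),(1,1)\}$.

Take $Y_{2\ell}$ and replace the dangling edge at each $a_{2i}$ by an attached copy of $\mathsf W$. The remaining $\ell$ ports must still agree. Output $1^\ell$ is possible under every input, with each $\mathsf W$ outputting 1. For output $0^\ell$, each $\mathsf W$ receives input 0 and may output either bit. Let the copy at $a_{2i}$ output $y_{2i-1}$, and set $v_{2i-1}=1-y_{2i-1}$ and $v_{2i}=0$. This satisfies (1). ∎

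An *exactly-one constraint* is an equation $\xi_1+\xi_2+\xi_3=1$ on Boolean variables, which need not be distinct. The following fact goes back to Schaefer [18].

**Lemma 6 ($\star$).** *Every subset of $\{0,1\}^r$, for $r\ge1$, is the projection of the solution set of a finite system of exactly-one constraints.*

**Lemma 7.** *For $\ell\ge1$, every relation $\mathcal R\subseteq\{0,1\}^\ell\times\{0,1\}^\ell$ is realized by a gadget.*

*Proof.* The idea is to store Boolean variables in sources, and to use them to prescribe both what a vertex plays and what it sees.

By Lemma 6, there is a system of exactly-one constraints whose projection onto variables $\xi_1,\dots,\xi_\ell,\eta_1,\dots,\eta_\ell$ is the condition

$$\big((\xi_i)_{i\in[\ell]},\ (\xi_i\oplus\eta_i)_{i\in[\ell]}\big)\in\mathcal R.$$

For each variable of the system, take a source with enough ports. Define the *value* of the variable as one minus the common output of its source. Sources accept every input, so they place no restriction on these values or on their neighbors.

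*Probes.* For variables $\xi,\eta$, possibly equal, a probe $P(\xi,\eta)$ has two adjacent vertices $p$ and $u$. Attach $\mathsf Z$ to $u$, and join $u$ to $h$ unused ports of the source of $\xi$. Join $p$ to $h$ unused ports of the source of $\eta$, and give $p$ a dangling edge. Both vertices have degree $h+2$.

Let $x$ be the action of $p$ and $y$ its input. The vertex $u$ must play 0 and has count $x+h(1-\xi)$. It is therefore stable exactly when $x=\xi$. The count of $p$ is $y+h(1-\eta)$, so its best response is $y\oplus\eta$. The probe thus imposes exactly the conditions

$$x=\xi,\qquad y=\xi\oplus\eta.\tag{2}$$

*Constraints.* For a constraint on $\zeta_1,\zeta_2,\zeta_3$, add a new vertex. End at it the dangling edges of one probe $P(\zeta_1,\zeta_1)$, one probe $P(\zeta_2,\zeta_2)$ and $h$ probes $P(\zeta_3,\zeta_3)$. The new vertex has degree $h+2$ and, by (2), must play 0. It is stable exactly when

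$$1\le\zeta_1+\zeta_2+h\zeta_3\le h.$$

This allows $100$, $010$ and $001$, and excludes every other triple except possibly $110$. Add a second copy of the construction for the order $(\zeta_2,\zeta_3,\zeta_1)$. It allows the same three triples and excludes $110$. Together, the two copies enforce exactly the constraint.

Finally, add probes $P(\xi_i,\eta_i)$ for $i\in[\ell]$ and make their vertices $p$ the ports. Delete all unused dangling edges of sources. By (2), the resulting gadget realizes $\mathcal R$. ∎

We now turn to the vertices that will form the separators. A *relay* is a vertex of degree $2h$, with $h$ left neighbors and $h$ right neighbors. Let $\Sigma=\{0,1\}\times\{0,\dots,h\}$, so that $|\Sigma|=q$. Define

$$\rho(0,i)=h-i,\qquad \rho(1,0)=0,\qquad \rho(1,i)=h+1-i\ \text{ for }i\ge1.$$

For each $a$, the map $\rho(a,\cdot)$ permutes $\{0,\dots,h\}$. Consider a relay that plays $a$. Its *left symbol* is $(a,i)$ if exactly $i$ left neighbors play 1. Its *right symbol* is $(a,i')$ if exactly $\rho(a,i')$ right neighbors play 1. A sequence of $N$ relays thus has a *left word* and a *right word* in $\Sigma^N$.

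**Lemma 8.** *Let $N\ge1$ and $B=\lfloor\log_2(q^N/(hN+1))\rfloor$. There is an injection $\mathrm{enc}:\{0,1\}^B\to\Sigma^N$ with the following property. If $N$ relays have left word $\mathrm{enc}(\alpha)$ and right word $\mathrm{enc}(\alpha')$, then they are all stable if and only if $\alpha=\alpha'$.*

*Proof.* Give the symbol $(0,i)$ level $i$, and the symbol $(1,i)$ level $h-i$. The total level of a word lies in $\{0,\dots,hN\}$. Hence at least $2^B$ words have the same total level. Choose the image of $\mathrm{enc}$ among these words.

A relay with equal left and right symbols is stable. Indeed, its count is $h$ if it plays 0, and its count is $0$ or $h+1$ if it plays 1. This proves the "if" part.

For the "only if" part, take a stable relay with left symbol $(a,i)$ and right symbol $(a,i')$.

- If $a=0$, its count $i+h-i'$ is at most $h$, so $i\le i'$.
- If $a=1$ and $i'\ge1$, its count $i+h+1-i'$ is positive. It must therefore be at least $h+1$, so $i\ge i'$.
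- If $a=1$ and $i'=0$, then $i\ge i'$ trivially.

In each case the left level is at most the right level, with equality only if $i=i'$. The two words have the same total level, so equality holds at every relay. ∎

*Proof of Theorem 2.* We reduce from 3-SAT using a grid of gadgets. Each row carries $B$ bits through $N$ relays, and each column checks one clause. We have $B\ge1$, since $q^N\ge2^N(hN+1)$, and $B/N\to\log_2q$ as $N\to\infty$. So we can fix a constant $N$ with

$$(q-\varepsilon)^{N/B}<2.\tag{3}$$

Let $\varphi$ be a 3-CNF formula with $m\ge2$ clauses, given with a path decomposition of its primal graph of width $w$. The variables of a clause form a clique, so they lie in a common bag. Choose one such bag for each clause. List the clauses as $C_1,\dots,C_m$ in the order of their chosen bags $X_1,\dots,X_m$.

Each variable belongs to $X_j$ for an interval of indices $j$. By greedy interval coloring, we can assign each variable one of $w+1$ *slots* so that variables in the same $X_j$ get different slots. A slot is *kept at $j$* if it is assigned to a variable in $X_{j-1}\cap X_j$. Divide the slots into $R=\lceil(w+1)/B\rceil$ rows of size $B$, padding with unused slots.

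*Construction.* We use one gadget $H_{i,j}$ for each $i\in[R]$ and $j\in[m]$.

For $j<m$, place a sequence $L_{i,j}$ of $N$ relays between $H_{i,j}$ and $H_{i,j+1}$. Each relay has its own $h$ ports of $H_{i,j}$ as left neighbors, and its own $h$ ports of $H_{i,j+1}$ as right neighbors. For $i<R$, join a *bottom port* of $H_{i,j}$ to a *top port* of $H_{i+1,j}$.

By Lemma 7, we choose $H_{i,j}$ to allow exactly those inputs and outputs for which there are assignments $\alpha^-_{i,j},\alpha_{i,j}\in\{0,1\}^B$ to the slots of row $i$ satisfying the following conditions.

1. If $j>1$, the right word of $L_{i,j-1}$ is $\mathrm{enc}(\alpha^-_{i,j})$, and the two assignments agree on the slots kept at $j$.
2. If $j<m$, the left word of $L_{i,j}$ is $\mathrm{enc}(\alpha_{i,j})$.
3. The top port, if present, outputs 0. Let $s$ be its input, with $s=0$ when $i=1$. Put $s'=1$ if $s=1$ or if $\alpha_{i,j}$ satisfies a literal of $C_j$ whose variable has its slot in row $i$. Otherwise put $s'=0$. If $i<R$, the bottom port outputs $s'$. If $i=R$, we require $s'=1$.

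These conditions concern only the inputs and outputs of $H_{i,j}$. For example, prescribing the left symbol $(a,r)$ at a relay means that its $h$ ports in $H_{i,j}$ all receive input $a$ and that exactly $r$ of them output 1.

Each gadget has at most $2hN+2$ ports, so only finitely many relations can occur. We fix a gadget for each in advance, and let the constant $\kappa$ bound their sizes. The construction then takes polynomial time. Its maximum degree is at most $\max\{h+2,2h\}\le\Delta$.

*Correctness.* We show that the game has a PSNE if and only if $\varphi$ is satisfiable.

For the "if" part, fix a satisfying assignment. Let $\alpha_{i,j}$ record its values on the variables of $X_j$ in row $i$, with 0 in unused slots. Put $\alpha^-_{i,j}=\alpha_{i,j-1}$ for $j>1$. Set the actions of the relays in $L_{i,j}$ and of their neighbors so that both words equal $\mathrm{enc}(\alpha_{i,j})$. The relays are stable by Lemma 8. Set the top and bottom ports as in condition 3. Since every clause is satisfied, all three conditions hold. The profile therefore extends to a stable profile inside every gadget.

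For the "only if" part, take a PSNE and choose witnesses $\alpha^-_{i,j},\alpha_{i,j}$ for each gadget. Lemma 8 gives $\alpha^-_{i,j}=\alpha_{i,j-1}$ for $j>1$. By condition 1, the slot of each variable holds the same value throughout that variable's interval. These values define a truth assignment. By condition 3, it satisfies a literal of every clause.

*Width.* Regard $L_{i,0}$, $L_{i,m}$ and $H_{R+1,j}$ as empty. For the pairs $(j,i)$ in lexicographic order, take the bags

$$V(H_{i,j})\ \cup\ V(H_{i+1,j})\ \cup\ \bigcup_{i'\le i}L_{i',j}\ \cup\ \bigcup_{i'\ge i}L_{i',j-1}.$$

Every edge lies in a bag, and every vertex lies in consecutive bags. The width is

$$k\le(R+1)N+2\kappa\le(N/B)\,w+O(1).$$

By (3), an $O^*((q-\varepsilon)^k)$ algorithm would decide $\varphi$ in time $O^*((2-\delta)^w)$ for a fixed $\delta>0$. This contradicts the pw-SETH. ∎

Placing all variables in a single bag gives a polynomial-time reduction from 3-SAT. For $\Delta=3$, this lowers the degree bound 9 of [13] to the least possible value.

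**Corollary 9.** *Exists-PSNE is NP-complete for strict fully homogeneous games of maximum degree 3.*

The assumption in Theorem 2 is also necessary.

**Observation 10 ($\star$).** *If the pw-SETH is false, then for every fixed $\Delta\ge3$ there is an $\varepsilon>0$ such that Exists-PSNE is solvable in time $O^*((q-\varepsilon)^k)$ for all BNPG games of maximum degree at most $\Delta$ given with a path decomposition of width $k$.*

We next drop the degree bound and sharpen the W[1]-hardness for treedepth.

**Theorem 11.** *Fix an integer $\tau\ge4$ and $0<\varepsilon<1$. Assuming SETH, Exists-PSNE cannot be solved in time $O(n^{\tau-2-\varepsilon})$ on graphs given with an elimination forest of depth at most $\tau$. This holds even for strict fully homogeneous games.*

*Proof.* Put $k=\tau-2$. We reduce from Subset Sum, using $k$ players to check the $k$ digits of a sum.

Let $a_1,\dots,a_m\le T$ be the positive input integers, and let $b$ be the least positive integer with $b^k>T$. Write $a_i=\sum_{j=1}^k a_{i,j}b^{j-1}$ with $0\le a_{i,j}<b$. Call $\theta\in\{0,\dots,mb-1\}^k$ *admissible* if $\sum_j\theta_jb^{j-1}=T$.

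Once $\theta_1,\dots,\theta_{j-1}$ are fixed, $\theta_j$ is determined modulo $b$. So there are at most $m^k$ admissible vectors, and we can list them in polynomial time. The instance has a solution exactly when some admissible $\theta$ and some $I\subseteq[m]$ satisfy

$$\sum_{i\in I}a_{i,j}=\theta_j\quad\text{for all }j\in[k].\tag{4}$$

We build one game for each admissible $\theta$. Let $L=kmb\ge4$. The common rule is to play 0 exactly at counts $1$ and $L$. The graph has vertices $u_1,\dots,u_k$ and the following parts.

- For each $i\in[m]$, take a star with center $v_i$ and $L$ leaves. For each $j$, join $a_{i,j}$ of its leaves to $u_j$, using disjoint sets of leaves for different $j$.
- For each $j\in[k]$, give $u_j$ exactly $L-1-\theta_j\ge1$ pendant neighbors. Also join $u_j$ to the center $e_j$ of a new star with two leaves.

Consider a PSNE. If $e_j$ played 0, its count would be 2 or 3, and it would be unstable. So $e_j$ plays 1 and its leaves play 0, which forces $u_j$ to play 0. Consequently the pendant neighbors of $u_j$ play 1, and the leaves of the $i$th star play the opposite of $v_i$.

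A PSNE is therefore determined by the set $I$ of indices $i$ for which $v_i$ plays 0. For every choice of $I$, the profile just described makes all vertices other than the $u_j$ stable. In particular, $v_i$ has count $L$ when it plays 0, and count 0 when it plays 1. The count of $u_j$ is

$$L-\theta_j+\sum_{i\in I}a_{i,j}\ \ge\ 2,$$

so $u_j$ is stable exactly when this count equals $L$. Thus the game has a PSNE if and only if (4) has a solution.

Deleting $u_1,\dots,u_k$ leaves stars and isolated vertices, which gives an elimination forest of depth $k+2=\tau$. The graph has $O(m^2T^{1/k})$ vertices and edges. Since $k-\varepsilon>1$, an $O(n^{k-\varepsilon})$ algorithm would solve Subset Sum in time $T^{1-\varepsilon/k}(m+\log T)^{O(1)}$, including the construction. This is $O(T^{1-\varepsilon/(2k)}2^{\delta m})$ for every $\delta>0$, contradicting Theorem 1. ∎

### 4.2 Matching Algorithm for the Parameter Treewidth

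We now allow different utility functions and ties. Here $\Delta\le n-1$ is the maximum degree of the input graph and need not be constant. Put $r=h+1$, so that $q=2r$, $r\le n$, and every count is at most $2r-1$.

We would like to write each player's stability condition, as a function of her count, as a sum of $r$ geometric sequences. This is not always possible, but it becomes possible after a perturbation. Let

$$M=2^n\,n!+1,\qquad A=(\mathbb Z/M\mathbb Z)[z]/(z^{n+1}),\qquad \mu_j=\sum_{i=1}^r i^j.$$

Arithmetic in the ring $A$ takes time polynomial in $n$. Each of $1,\dots,n$ is invertible modulo $M$.

**Lemma 12.** *Given $f:\{0,\dots,2r-1\}\to\{0,1\}$, we can compute, in time polynomial in $n$, elements $\gamma_1,\dots,\gamma_r,\lambda_1,\dots,\lambda_r\in A$ such that*

$$\sum_{i=1}^r\gamma_i\lambda_i^{\,j}=\mu_j+zf(j)\qquad\text{for }0\le j\le2r-1.$$

*Proof.* We use Hensel lifting. The values $\gamma_i=1$ and $\lambda_i=i$ satisfy the equations modulo $z$.

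Suppose we have a solution modulo $z^s$ with these constant terms, where $1\le s\le n$. Add $u_iz^s$ to $\gamma_i$ and $u'_iz^s$ to $\lambda_i$, with $u_i,u_i'\in\mathbb Z/M\mathbb Z$. Modulo $z^{s+1}$, the $j$th left side changes by

$$z^s\sum_{i=1}^r\left(u_i\,i^j+u'_i\,j\,i^{j-1}\right),$$

where the second term is zero for $j=0$.

The $2r\times2r$ integer matrix of this linear map is a confluent Vandermonde matrix, with determinant $\pm\prod_{i<i'}(i'-i)^4$. It is therefore invertible modulo $M$, and its inverse can be computed in polynomial time from its adjugate. So we can choose $u,u'$ to correct the coefficient of $z^s$ in all equations at once. After $n$ steps, the equations hold in $A$. ∎

**Theorem 13.** *Given a BNPG game of maximum degree $\Delta$ and a tree decomposition of width $k$, its PSNEs can be counted deterministically in time $O^*(q^k)$. Given an elimination forest of depth $\tau$ instead, they can be counted in time $O^*(q^\tau)$ and polynomial space. The hidden polynomials do not depend on $\Delta$, $k$ or $\tau$.*

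*Proof.* Let $f_{v,a}(j)=1$ if $j\le d(v)$ and $a\in\beta_v(j)$, and let $f_{v,a}(j)=0$ otherwise. Consider

$$P=\sum_{x\in\{0,1\}^V}\ \prod_{v\in V}\big(\mu_{n_v}+zf_{v,x_v}(n_v)\big)\ \in A.$$

Its coefficient of $z^n$ is $\sum_x\prod_v f_{v,x_v}(n_v)$, the number of PSNEs modulo $M$. That number is at most $2^n<M$, so it suffices to compute $P$.

Apply Lemma 12 to every $f_{v,a}$. This gives elements $\gamma_{v,\sigma}$ and $\lambda_{v,\sigma}$ for each player $v$ and each *state* $\sigma=(a,i)$ in $S=\{0,1\}\times[r]$. There are $q$ states. For an edge $uv$ whose ends have states $\sigma=(a,i)$ and $\sigma'=(a',i')$, put

$$\psi_{uv}(\sigma,\sigma')=\lambda_{u,\sigma}^{\,a'}\,\lambda_{v,\sigma'}^{\,a}.$$

Substitute the identity of Lemma 12 into each factor of $P$ and expand. Since $\lambda^{n_v}=\prod_{u:\,uv\in E}\lambda^{x_u}$, we obtain

$$P=\sum_{s\in S^V}\ \prod_{v\in V}\gamma_{v,s_v}\prod_{uv\in E}\psi_{uv}(s_u,s_v).\tag{5}$$

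We evaluate (5) on a nice tree decomposition of width at most $k$ with empty root and leaf bags. Let $X_t$ be the bag at node $t$. Let $F_t$ be the set of vertices that occur in bags below $t$ but not in $X_t$. All neighbors of $F_t$ lie in $F_t\cup X_t$.

For $s\in S^{X_t}$, consider the product of those factors of (5) that involve a vertex of $F_t$. Let $D[t,s]$ be the sum of this product over all extensions of $s$ to $F_t$. The entry at the root is $P$.

**Leaf Node.** The only entry is 1.

**Join Node.** For children $t_1,t_2$, the sets $F_{t_1},F_{t_2}$ partition $F_t$ and have no edges between them. Hence $D[t,s]=D[t_1,s]\,D[t_2,s]$.

**Introduce Node.** Let $t'$ be the child. We have $F_t=F_{t'}$, and the new vertex has no neighbor in this set. Hence $D[t,s]=D[t',s|_{X_{t'}}]$.

**Forget Node.** Let $t'$ be the child and $u$ the forgotten vertex. The new factors are those of $u$ and of its edges to $X_t$. Hence

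$$D[t,s]=\sum_{\sigma\in S}D[t',s\cup\{u\mapsto\sigma\}]\ \gamma_{u,\sigma}\prod_{v\in X_t:\,uv\in E}\psi_{uv}(\sigma,s_v).$$

Each node takes $q^{k+1}n^{O(1)}$ time, and $q\le n+1$. This proves the first claim.

Now take an elimination forest. For a vertex $u$ and an assignment $s$ of states to its proper ancestors, define

$$D'(u,s)=\sum_{\sigma\in S}\gamma_{u,\sigma}\prod_{\substack{v\text{ ancestor of }u\\ uv\in E}}\psi_{uv}(\sigma,s_v)\prod_{u'\text{ child of }u}D'(u',s\cup\{u\mapsto\sigma\}).$$

Each edge factor is included once, at its lower end. So $P$ is the product of $D'(u,\emptyset)$ over the roots $u$. Direct recursion makes at most $nq^\tau$ calls and uses polynomial space. ∎

Setting $f_{v,a}$ to zero forbids action $a$ for player $v$. We can therefore also find a PSNE within the same bounds, by fixing the actions one at a time. For fixed treedepth $\tau$, the running time is $n^{\tau+O(1)}$, which matches Theorem 11 up to an additive constant in the exponent.

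## 5 Conclusion and Future Work

Under the pw-SETH, and hence under SETH, the optimal base for Exists-PSNE on a given tree or path decomposition is $2\lfloor\Delta/2\rfloor+2$ for every $\Delta\ge3$. Deciding existence for identical, strict players and counting equilibria for arbitrary players have the same optimal base.

Some questions remain. Our treedepth lower bound uses unbounded degree, so the optimal base for treedepth at fixed $\Delta$ is not determined. We exhibit one worst-case rule for each $\Delta$, and one could ask for the optimal base of every rule. It would also be interesting to know whether identical players admit a smaller base on planar networks, since our gadgets contain cliques on $h+2$ vertices.

## A Missing Proofs

*Proof of Lemma 6.* Take a circuit of NOT and AND gates that recognizes the set, and introduce a variable for each input and each gate. The constraint $e+f+f=1$ on fresh variables forces $f=0$. Then $a+\bar a+f=1$ makes $\bar a$ the negation of $a$.

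For a gate $c=a\wedge b$, introduce the negations $\bar a,\bar b$ and fresh variables $u,v,w$, and impose

$$c+u+\bar a=1,\qquad c+v+\bar b=1,\qquad u+v+w=1.$$

These say that $a=c+u$, $b=c+v$ and $u+v\le1$. They are solvable exactly when $c=a\wedge b$. Finally, $o+f+f=1$ forces the output $o$ to be 1. ∎

*Proof of Observation 10.* We describe a nondeterministic scan that uses $k+1$ registers with $q$ values each, and then encode it as a formula.

Discard isolated vertices, which can always be made stable. Assign each edge to a bag containing it, and scan the edges in bag order. Call a vertex *live* from its first edge through its last. Every live vertex lies in the current bag. So we can assign the vertices to $k+1$ registers in such a way that simultaneously live vertices use different ones.

Each vertex $v$ is processed as follows.

1. At its first edge, guess $x_v$ and set a counter to 0.
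2. At each of its first $\min\{d(v),h+1\}$ edges, add the neighbor's action to the counter.
3. In the same step as the last of these additions, guess how many of the remaining neighbors play 1. There are at most $h$ remaining neighbors. Check that $x_v$ is a best response to the total, and replace the counter by the guess.
4. At each remaining edge, subtract the neighbor's action, rejecting if the counter becomes negative.
5. After the last edge of $v$, require the counter to be 0.

An accepting run exists exactly when a PSNE does. Between steps, each register holds an element of $\{0,1\}\times\{0,\dots,h\}$, and each step touches two registers.

For a constant $N$, group the registers into blocks of $N$, and encode each block by $\lceil N\log_2q\rceil$ Boolean variables. At each step, create fresh variables for the at most two blocks touched. Express the transition by a 3-CNF formula of constant size with its own auxiliary variables. The conjunction of these formulas is satisfiable exactly when an accepting run exists.

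For each step, form a bag from the current variables of all blocks and the variables created at that step. These bags form a path decomposition of the primal graph of width at most $(\log_2q+1/N)k+O(1)$.

If the pw-SETH fails, 3-SAT is solvable in time $O^*((2-\delta)^w)$ for some $0<\delta<1$. For large enough $N$ we have $(2-\delta)^{\log_2q+1/N}<q$, which gives the claimed algorithm. ∎
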